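# Sharing the Cost of a COST-DISTANCE Tree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of the COST-DISTANCE problem of Meyerson, Munagala and Plotkin [12] consists of a connected undirected graph $G$, a root $r$, a set $S$ of $k$ terminals with positive weights $w$, and non-negative edge costs $c$ and lengths $\ell$. A tree $T$ joining $U\subseteq S$ to $r$ has *value* $c(T)+\sum_{t\in U}w(t)\ell_T(r,t)$, where $\ell_T$ is distance in $T$. Let $\mathrm{OPT}(U)$ be the least such value.

Chekuri, Khanna and Naor [3] derandomized the $O(\log k)$-approximation of [12] by means of a flow LP. Its dual has a variable for each terminal, which can be read as a price. No group $U$ is asked to pay more than $\mathrm{OPT}(U)$, yet the optimal prices add up to an $\Omega(1/\log k)$ fraction of $\mathrm{OPT}(S)$. Gholami and Hajiaghayi [6] recently proved that the integrality gap is $\Theta(\log k)$, so these prices can do no better.

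We ask whether this logarithm belongs to the LP or to the problem: *how much of the value of the tree can be billed to its terminals?* We give tight answers for the two standard notions of a fair bill, and the answers differ exponentially.

**Stable Prices:** Prices $\pi:S\to\mathbb R_{\ge0}$ are *stable* (have the core property) if $\pi(U)\le\mathrm{OPT}(U)$ for all $U\subseteq S$. We show that the best stable prices recover, in the worst case, exactly a
$$\frac{1+o(1)}{\ln\ln k}$$
fraction of $\mathrm{OPT}(S)$ (Theorems 2.1 and 4.1). The worst case occurs already with unit weights. Equivalently, the LP that covers the terminals fractionally by trees has integrality gap $(1+o(1))\ln\ln k$. This LP has exponential size, and we do not claim that its prices can be found in polynomial time.

**Cross-Monotonic Shares:** A *scheme* specifies a share $\chi(t,U)\ge0$ for all $t\in U\subseteq S$. It is *cross-monotonic* if no share rises when $U$ grows. It is *$\rho$-budget-balanced* if
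$$\mathrm{OPT}(U)/\rho\le\sum_{t\in U}\chi(t,U)\le \mathrm{OPT}(U)\quad\text{for all }U.$$
Cross-monotonic schemes yield group-strategyproof mechanisms [13].

We show that, for general weights, the best worst-case factor is $\rho=\Theta(\log k)$ (Theorems 3.1 and 4.2). Our shares have a closed form. Both the shares and a tree of value $O(\log k)$ times their sum are computed deterministically in polynomial time, without solving an LP. For unit weights our lower bound is $\Omega(\log k/\log\log k)$, and we leave that gap open.

**Earlier Work:** The best previous guarantee we know for stable prices is the $\Omega(1/\log k)$ fraction above, which in fact holds for every monotone subadditive cost function (see [1]). Cross-monotonic schemes with constant $\rho$ are known for special cases: Steiner tree [10], and facility location and rent-or-buy [14]. We know of no earlier scheme for COST-DISTANCE. The reductions of [5] turn LP-based algorithms into strategyproof mechanisms, but do not provide cross-monotonic shares.

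We borrow several ideas. Lemma 2.1 extends the ball packing of [3] to overlapping balls. Lemma 2.2 uses the random merging of [12], one pair at a time as in [8]. Replacing most of an expensive solution by good components goes back to the Steiner tree algorithms of [15, 2]. Section 3 uses radii like those of [11, 14] and level-by-level aggregation as in [7]. Section 4 adapts the set cover reduction behind the $\Omega(\log\log |V(G)|)$ hardness result of [4], and the averaging method of [9].

## 2 Stable Prices

Put $w(r)=\infty$. For $W>0$, let $d_W$ be the shortest-path distance under $c+W\ell$. It is non-decreasing in $W$.

To bound $\mathrm{OPT}(U)$ it is enough to buy a subgraph and give each terminal a walk to $r$ inside it. A shortest-path tree of the subgraph under $\ell$ is then at least as good. In particular, $\mathrm{OPT}$ is monotone and subadditive.

**LP Formulations:** Replace every edge by two opposite arcs, and let $\mathcal P_t$ be the set of simple paths from $r$ to $t$. The relaxation of [3] for a set $U$, in non-negative variables, is
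$$(P)\qquad\min\ \sum_e c(e)x(e)+\sum_{t\in U}w(t)\gamma_t,\qquad\text{where }\gamma_t=\sum_{p\in\mathcal P_t}\ell(p)f(p),$$
subject to
$$\sum_{p\in\mathcal P_t}f(p)\ge1,\qquad \sum_{p\in\mathcal P_t:\,e\in p}f(p)\le x(e)\qquad\forall\,t\in U,\ \forall\,e.$$
Its optimum $\mathrm{LP}(U)$ lies between $\max_{t\in U}d_{w(t)}(t,r)$ and $\mathrm{OPT}(U)$. The dual $(D)$ maximizes $\sum_{t\in U}\alpha(t)$ over $\alpha,\beta\ge0$ subject to
$$\sum_{t\in U}\beta^t(e)\le c(e)\quad\forall\,e,\qquad\alpha(t)\le\sum_{e\in p}\beta^t(e)+w(t)\ell(p)\quad\forall\,t\in U,\ p\in\mathcal P_t.$$
By LP duality, the largest total $\pi(S)$ of stable prices is the optimum of a different program:
$$(C)\qquad\min\ \sum_{U\subseteq S}y(U)\,\mathrm{OPT}(U)\quad\text{subject to}\quad\sum_{U\ni t}y(U)\ge1\ \ \forall\,t\in S,\qquad y\ge0.$$

LEMMA 2.1. *Let $X\subseteq U$ and $R>0$. Suppose that each $t\in X$ has a number $N_t>0$ such that the vertices $s\in U\cup\{r\}$ with $d_{N_t}(t,s)<R$ have total weight at most $N_t$. Then*
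$$\sum_{t\in X}\frac{w(t)}{N_t}\le \frac{2\,\mathrm{LP}(U)}{R}.$$

*Proof.* Regard each edge as a segment along which its cost and length are spread uniformly. Let $B_t$ be the set of points at $d_{N_t}$-distance less than $R/2$ from $t$, and let $g^t(e)$ be the fraction of $e$ that lies in $B_t$. For $t\in X$ set
$$\alpha(t)=\frac{w(t)}{N_t}\cdot\frac R2,\qquad\beta^t(e)=\frac{w(t)}{N_t}\,g^t(e)\,c(e),$$
and set all other variables to zero. It suffices to show that this is feasible for $(D)$.

Consider the balls that contain a given point, and among them let $B_t$ have the smallest $N_t$. The center $s$ of any of these balls satisfies $d_{N_t}(t,s)<R$. Hence, summing over these balls, $\sum_s w(s)/N_s\le\sum_s w(s)/N_t\le1$. Integrating along $e$ gives the first constraint.

The root has infinite weight, so it lies outside $B_t$. Every $p\in\mathcal P_t$ therefore satisfies $\sum_{e\in p}g^t(e)(c(e)+N_t\ell(e))\ge R/2$. Multiplying by $w(t)/N_t$ gives the second constraint. □

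Sampling trees from a solution of $(C)$ until all terminals are covered would lose a factor $\ln k$. We will stop much earlier, and connect the missed terminals through a backup tree in which each terminal owns one link. Let $H_k$ be the $k$-th harmonic number.

LEMMA 2.2. *Let $(x,f)$ be a solution of $(P)$ for $S$ that has value $Z$ and sends exactly one unit to each terminal. There is a tree $F$ on $S\cup\{r\}$ rooted at $r$, and a path $Q_u$ in $G$ from each $u\in S$ to its parent in $F$, such that*
$$\sum_{u\in S}\Big(c(Q_u)+m(u)\big(\ell(Q_u)+\gamma_u\big)\Big)\le8H_kZ.$$
*Here $m(u)$ is the total weight of $u$ and its descendants in $F$.*

*Proof.* Move each terminal $t$ to a new leaf, attached to its old location by an edge of cost $0$ and length $\gamma_t$. The LP solution extends to this graph with value at most $2Z$.

We remove the terminals one by one, changing weights as we go. When $i$ terminals remain, let $Z_i$ be the value of the extended solution under the current weights, with removed terminals having weight zero.

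Choose a remaining terminal $t$, and $s\ne t$ that is a remaining terminal or the root, so as to minimize $R=d_{w(t)}(t,s)$. Let $Q$ be a path attaining this distance. If $R>0$, Lemma 2.1 applies to all remaining terminals, each with its own weight as $N_t$. Thus $R\le2Z_i/i$.

If $s=r$, make $t$ a child of $r$. Otherwise make $t$ a child of $s$ with probability $w(s)/(w(s)+w(t))$, and make $s$ a child of $t$ with the remaining probability. Remove the child $u$ and add its weight to that of its parent. The weight of $u$ at this moment is $m(u)$.

The conditional expectation of $m(u)$ is $w(t)$ in the first case and $2w(s)w(t)/(w(s)+w(t))\le2w(t)$ in the second. So the conditional expectation of $c(Q)+m(u)\ell(Q)$ is at most $2R\le4Z_i/i$.

No terminal's weight increases in expectation, and $Z_i$ is affine in the weights with non-negative coefficients. Hence $\mathbb E Z_i\le2Z$, and the expected total over all steps is at most $8H_kZ$. Fix an outcome that meets this bound.

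Obtain $Q_u$ from $Q$ by deleting the new edges. One of these is the edge at $u$, so $\ell(Q)\ge\ell(Q_u)+\gamma_u$. □

THEOREM 2.1. *Every instance with $k\ge16$ terminals has stable prices $\pi$ with*
$$\mathrm{OPT}(S)\le\big(\ln\ln k+\ln\ln\ln k+O(1)\big)\,\pi(S).$$

*Proof.* Let $y$ be optimal for $(C)$, with value $Z$. As $\mathrm{OPT}$ is monotone, we may assume that $\sum_{U\ni t}y(U)=1$ for every $t$. Let $T_U$ be an optimal tree for $U$, directed away from $r$. The $y$-weighted sum of these trees is a solution of $(P)$ of value $Z$, with
$$\gamma_t=\sum_{U\ni t}y(U)\,\ell_{T_U}(r,t).$$
Apply Lemma 2.2 to this solution.

Fix $\lambda\ge1$. Sample each set $U$ independently with probability $1-\exp(-\lambda y(U))\le\lambda y(U)$. A terminal is *missed* if it belongs to no sampled set, which happens with probability $\exp(-\lambda)$. Buy $T_U$ for every sampled $U$, and buy $Q_u$ for every missed $u$. Define
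$$D_u=\sum_{\text{sampled }U\ni u}\ell_{T_U}(r,u).$$

A terminal $u$ that is not missed has a path to $r$ of length at most $D_u$. The expected cost of the sampled trees, plus the expectation of $\sum_u w(u)D_u$, is at most $\lambda Z$.

A missed terminal $t$ climbs $F$ along the bought paths until it reaches the root or a terminal that is not missed. In the latter case it continues along that terminal's path. Its walk has length at most $\sum_u(\ell(Q_u)+D_u)$, where $u$ ranges over $t$ and its non-root ancestors.

Conditioning on $t$ being missed excludes the sets that contain $t$ and does not affect the others. So $\mathbb E[D_u\mid t\text{ missed}]\le\lambda\gamma_u$ for every $u$. The expected cost of the paths $Q_u$ and of the walks of the missed terminals is therefore at most
$$\exp(-\lambda)\sum_{u\in S}\Big(c(Q_u)+m(u)\big(\ell(Q_u)+\lambda\gamma_u\big)\Big)\le8\lambda\exp(-\lambda)H_kZ.$$

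Take $\lambda=\ln H_k+\ln\ln H_k$. Then $\lambda\exp(-\lambda)H_k=\lambda/\ln H_k\le2$, and so $\mathrm{OPT}(S)\le(\lambda+16)Z$. By duality, some stable prices have total $Z$. □

## 3 Cross-Monotonic Shares

In this section $W$ ranges over all integer powers of two, which we call *levels*. For $t\in U$, let $R_W(t,U)$ be the least $R\ge0$ such that the vertices $s\in U\cup\{r\}$ with $d_W(t,s)\le R$ have total weight at least $W$. Call $t$ *active* at level $W$ if $W\le4k\,w(t)$. Define
$$\xi(t,U)=\sum_{W\le4k\,w(t)}\frac{w(t)}{W}\,R_W(t,U).$$

Terms with $W\le w(t)$ vanish, so only $O(\log k)$ terms are non-zero. The radii cannot increase when $U$ grows, and $k=|S|$ is fixed. Hence $\xi$ is cross-monotonic.

Since the weights are arbitrary, the number of levels in use may be far larger than $\log k$. We therefore bound the shares by grouping their terms by radius instead of by level.

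LEMMA 3.1. *For every $U$, $\ \sum_{t\in U}\xi(t,U)\le8(2\log_2k+3)\,\mathrm{LP}(U)$.*

*Proof.* Let $Z=\mathrm{LP}(U)$. If $t$ is active at $W$, then
$$R_W(t,U)\le d_W(t,r)\le4k\,d_{w(t)}(t,r)\le4kZ.$$
So we may assume $Z>0$. For an integer $i$ and $R=2^iZ/k$, group $i$ consists of the terms with $R\le R_W(t,U)<2R$. Groups with $i>2\log_2k+2$ are empty.

Fix a group. Let $X$ be the set of terminals that have a term in it, and let $N_t>w(t)$ be the lowest level of such a term for $t$. Summing a geometric series, the group totals at most $4R\sum_{t\in X}w(t)/N_t$.

Because $R\le R_{N_t}(t,U)$, Lemma 2.1 applies and bounds this total by $8Z$. The total is also at most $4Rk=4\cdot2^iZ$, so all groups with $i\le0$ together contribute at most $8Z$. □

LEMMA 3.2. *A tree for $U$ of value at most $18\sum_{t\in U}\xi(t,U)$ can be found deterministically in polynomial time.*

*Proof.* Write $R_W(t)$ for $R_W(t,U)$, and let $A_W$ be the set of terminals of $U$ that are active at $W$.

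*Clusters.* At level $W$, begin with $r$ as the only center. Scan $A_W$ in non-decreasing order of $R_W(t)$, and make $t$ a center if its $d_W$-distance from every existing center exceeds $2R_W(t)$. Then assign each $t\in A_W$ to a $d_W$-nearest center $\phi_W(t)$. By construction,
$$d_W(t,\phi_W(t))\le2R_W(t).\tag{1}$$

Let $v\ne r$ be a center, let $C$ be the set of terminals assigned to it, and put $C'=C\cap A_{2W}$. Every other center, whether chosen before or after $v$, is farther than $2R_W(v)$ from $v$. So the closed ball of radius $R_W(v)$ around $v$ avoids $r$, and its active terminals all belong to $C$. The terminals in this ball weigh at least $W$ in total. Each terminal outside $A_{2W}$ weighs less than $W/(2k)$. With $n_W=|A_W\setminus A_{2W}|$, we obtain
$$w(C')\ge W/2,\qquad w(C)\le w(C')+\frac{n_WW}{2k}\le\Big(1+\frac{n_W}k\Big)w(C').\tag{2}$$

*Routing.* Begin at the highest level $W_0\le\min_{t\in U}w(t)$. Here all terminals are active and all radii are zero. By (1), each terminal can send its weight to its center at no expense.

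At each level $W\ge W_0$, every center $v\ne r$ independently picks one $t\in C'$, with probability $w(t)/w(C')$. It buys the walk $P_{t,W}$ formed by a $d_W$-shortest path from $v$ to $t$ and a $d_{2W}$-shortest path from $t$ to $\phi_{2W}(t)$. It sends all the weight it holds along this walk. Weight delivered to the center $r$ stays there. Once $W>w(U)$, the root is the only center, so all weight has arrived. By (1),
$$c(P_{t,W})+W\ell(P_{t,W})\le2R_W(t)+2R_{2W}(t).\tag{3}$$

*Expected value.* Let $\theta_W=\prod_{W_0\le W'<W}(1+n_{W'}/k)$. Each terminal becomes inactive only once, so $\theta_W\le\exp(1)<3$.

We claim that at level $W$ a non-root center with cluster $C$ holds expected weight at most $\theta_Ww(C)$. This is clear at $W_0$. Suppose it holds at $W$. A center's choice is independent of the weight it holds, so by (2) the expected weight sent along $P_{t,W}$ is at most
$$\theta_W\,w(C)\,\frac{w(t)}{w(C')}\le\theta_{2W}\,w(t).$$
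Summing over the terminals of a cluster of level $2W$ proves the claim there.

Thus $P_{t,W}$ carries expected weight at most $3w(t)$. By (2), it is bought with probability at most $2w(t)/W$. By (3), its expected contribution to the value is at most
$$\frac{6w(t)}W\big(R_W(t)+R_{2W}(t)\big).$$
Here $t$ is active at both $W$ and $2W$. The sum over $W$ is therefore at most $6\xi(t,U)+12\xi(t,U)$.

*Derandomization.* The clusters do not depend on the random choices. So we can compute, from the top level down, the expected length $\Gamma_W(v)$ of the remaining route from each center $v$ of level $W$, with $\Gamma_W(r)=0$.

Now fix the choices from the bottom level up. A center holding weight $\Lambda$ picks the $t\in C'$ that minimizes
$$c(P_{t,W})+\Lambda\big(\ell(P_{t,W})+\Gamma_{2W}(\phi_{2W}(t))\big).$$
This is the only part of the conditional expectation that depends on its choice, so that expectation never increases. The numbers $\Gamma$ take the place of the LP-distances used in [3].

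There are $O(1+\log(w(U)/W_0))$ levels, which is polynomial in the input size, and each takes polynomial time. □

Dividing $\xi$ by $8(2\lceil\log_2k\rceil+3)$ and using $\mathrm{LP}(U)\le\mathrm{OPT}(U)$, we obtain the following.

THEOREM 3.1. *Every instance with $k\ge2$ terminals has a cross-monotonic $O(\log k)$-budget-balanced scheme. Given $U$, its shares and a tree for $U$ of value $O(\log k)$ times their sum can be computed deterministically in polynomial time.*

## 4 Lower Bounds

Both bounds come from one construction. Its input is an integer $M\ge2$, a set of elements partitioned into *ranks* $1,\dots,n$, and an indexed family $\mathcal A$ of sets that covers the elements. Each set must contain at most one element of each rank. Put $K=nM^2$.

**Strands and Connectors:** For each $A\in\mathcal A$ create a path, called a *strand*, with vertices at *positions* $0,M^{-n},2M^{-n},\dots,1$. The vertices at position $0$ are identified and form the root. Every strand edge has cost $M^{-n}$ and length $0$. We say that a strand contains the elements of its set.

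A *$j$-cell* is an interval between consecutive multiples of $M^{-j}$, and a *step* is an $n$-cell. A position has *rank* $j\ge1$ if it is a multiple of $M^{-j}$ but not of $M^{-(j-1)}$.

For each element $a$ and position $p$ of the same rank $j$, create a terminal $(a,p)$ of rank $j$, position $p$ and weight $M^{-j}K^{-2j}$. Join it to position $p$ of every strand containing $a$ by a *connector* of rank $j$, with cost $0$ and length $K^{2j-1}$.

Let $S_A$ be the set of terminals $(a,p)$ with $a\in A$. It has fewer than $M^j$ terminals of rank $j$. Buying the strand of $A$ and their connectors shows that
$$\mathrm{OPT}(S_A)\le1+n/K=1+M^{-2}.\tag{4}$$

**Unit Weights:** Multiply the weights by $M^nK^{2n}$, which makes them integers, and divide the lengths by the same factor. Replace each terminal by as many unit-weight leaves as its weight, attached by edges of zero cost and length. This creates at most $M^nK^{2n}$ terminals per element.

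The proofs below use only sets that contain all or none of the leaves of each original terminal. The optimum of such a set is unchanged, so the proofs apply to this version too. In either version we can increase $k$ by attaching extra unit-weight terminals to $r$ with edges of zero cost and length.

LEMMA 4.1. *Let $T$ be a tree joining a terminal $(a,p)$ of rank $j$ to $r$, and let $I$ be the $(j-1)$-cell containing $p$. At least one of the following holds.*

*(i) The weight of $(a,p)$ times its distance from $r$ in $T$ is at least $KM^{-j}$.*

*(ii) On every step between $p$ and one of the two endpoints of $I$, the tree $T$ has an edge of a strand containing $a$.*

*Proof.* If the path from $(a,p)$ to $r$ uses a connector of rank greater than $j$, its length is at least $K^{2j+1}$, and (i) holds.

Otherwise, follow the path until its position first equals an endpoint of $I$. All positions strictly inside $I$ have rank at least $j$, so this part of the path uses only connectors of rank exactly $j$. A strand containing $a$ contains no other element of rank $j$. Hence this part visits only terminals of $a$ and strands containing $a$, which gives (ii). □

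THEOREM 4.1. *For every sufficiently large $k$ there is an instance with $k$ unit-weight terminals and $\mathrm{OPT}(S)>0$ in which all stable prices $\pi$ satisfy*
$$\mathrm{OPT}(S)\ge\big(\ln\ln k-O(\ln\ln\ln k)\big)\,\pi(S).$$

*Proof.* We start from a standard random set cover instance. Let $q\ge4$ be an integer and $n=\lceil q^3\exp(q+4)\rceil$. Take $q^3$ sets and $n$ elements, and put each element independently into $q^2$ of the sets, chosen uniformly at random.

A fixed family of $q^2$ sets misses a given element with probability at least
$$\Big(1-\frac1{q-1}\Big)^{q^2}\ge\exp\Big(-\frac{q^2}{q-2}\Big)\ge\exp(-q-4).$$
So it covers all elements with probability at most $\exp(-q^3)$. There are fewer than $2^{q^3}$ families. We can therefore fix an outcome in which every cover has more than $q^2$ sets.

Apply the construction with $M=n^2$ and one element of each rank. Every terminal lies in $q^2$ of the $q^3$ sets $S_A$. By (4), stable prices satisfy
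$$\pi(S)=q^{-2}\sum_A\pi(S_A)\le q(1+M^{-2}).$$

We next show that every tree $T$ for $S$ has value at least $(1-2/n)q^2$. Since $n>q^2$, we may assume that its value is at most $n$. Fix a rank $j$. Call a step *$j$-bad* if $T$ has no edge on it from a strand containing the element of rank $j$.

At most $nM^j/K=M^{j-2}$ terminals of rank $j$ satisfy (i). The $(j-1)$-cells containing them have total width at most $1/M$. In any other $(j-1)$-cell, all $j$-bad steps lie in a single $j$-cell. Indeed, two such steps in different $j$-cells would have a terminal of rank $j$ between them, contradicting (ii). So the $j$-bad steps have total width at most $2/M$.

The steps that are bad for no rank thus have total width at least $1-2n/M=1-2/n$. On each of them, the strands used by $T$ form a set cover. Hence $c(T)\ge(1-2/n)q^2$, and so $\mathrm{OPT}(S)\ge(q-1)\pi(S)$.

The unit-weight version has at most $nM^nK^{2n}\le n^{13n}$ terminals. Given $k$, take the largest $q$ with $n^{13n}\le k$ and pad the instance. Since $\ln n=q+O(\ln q)$, we have $q=\ln\ln k-O(\ln\ln\ln k)$. □

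THEOREM 4.2. *For every sufficiently large $k$ there is an instance with $k$ terminals on which every cross-monotonic $\rho$-budget-balanced scheme has $\rho=\Omega(\log k)$. There is also such an instance with unit weights and $\rho=\Omega(\log k/\log\log k)$.*

*Proof.* Take $M=2$ and $n$ elements of each of the $n$ ranks. Let $\mathcal A$ consist of all $n^n$ sets with exactly one element of each rank. Given a scheme $\chi$, let $\sigma_j(A)$ be the sum of $\chi(t,S_A)$ over the terminals $t\in S_A$ of rank $j$.

By (4), $\sum_j\sigma_j(A)\le2$ for every $A$. So for some rank $j$, the average of $\sigma_j$ over $\mathcal A$ is at most $2/n$. Partition $\mathcal A$ into classes of $n$ sets that agree outside rank $j$. Some class $A_1,\dots,A_n$ has $\sum_i\sigma_j(A_i)\le2$. Let $U=\bigcup_iS_{A_i}$.

By cross-monotonicity, the terminals of rank $j$ pay at most $2$ in $U$. The other terminals of $U$ all lie in $S_{A_1}$, so they also pay at most $2$. The shares in $U$ thus total at most $4$.

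On the other hand, $U$ contains all $n2^{j-1}$ terminals of rank $j$, and each lies at the midpoint of its $(j-1)$-cell. Consider any tree for $U$. By Lemma 4.1, each such terminal $(a,p)$ either has weighted distance at least $2^{-j}$, or accounts for edges of total cost at least $2^{-j}$ that lie in its cell on strands containing $a$. These edge sets are disjoint for distinct terminals. Hence $\mathrm{OPT}(U)\ge n/2$, and $\rho\ge n/8$.

The instance has $n(2^n-1)$ terminals, and its unit-weight version has $2^{O(n\log n)}$. In each case, choose the largest $n$ that fits within $k$ terminals and pad. □
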